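\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\nx}{\operatorname{next}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\WW}{\mathcal{W}}

\begin{document}

\title{The Cost of Each Responding Facility in the Weighted Discrete Voronoi Game on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Each Responding Facility}
\authorrunning{}
\institute{}

\maketitle

\begin{abstract}
In the weighted one-round discrete Voronoi game, $n$ voters with positive
weights lie on a line. A leader opens $k$ facilities, a responder opens $\ell$,
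and the responder collects the voters strictly nearer to one of its own. The
value $\Gamma_{k,\ell}$ is the weight that the leader can secure; finding it is
the absolute $(\ell|k)$-centroid problem on a path. Maharaj recently computed
$\Gamma_{k,1}$ in $O(n\log n)$ time and asked whether the method extends to
$\ell=2$. We show how far this result can be taken.

First, it is optimal for algebraic computation trees on unsorted input, already
for $k=2$. Second, we compute $\Gamma_{k,2}$ in $O(n^2\log^2n)$ time for every
$k$, and prove that under the Strong Exponential Time Hypothesis
$O(n^{2-\varepsilon})$ time is impossible, even for $k=3$ and sorted integers
of $O(\log n)$ bits.

Third, for every fixed $\ell\ge2$ we compute $\Gamma_{k,\ell}$ in
$O(n^{\ell+4}\log n)$ time, and give a near-linear randomised reduction from
$(2\ell-1)$-SUM to the case $k=\ell+1$. If meet-in-the-middle has the optimal
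exponent for $r$-SUM for all even $r$, the exponent of the game therefore lies
between $\ell-\frac12$ and $\ell+4$. With no hypothesis, we show that the game
is W[1]-hard in $k+\ell$, and that on integer input its optimal randomised
exponent equals that of $(2\ell-1)$-SUM up to an additive $o(\ell)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a Voronoi game two competitors open facilities and every client goes to the
closest one. Ahn et al.~\cite{ahn} studied such games with continuously spread
clients, and Cheong et al.~\cite{cheong} the \emph{one-round} form, in which
each player moves only once. Banik, Bhattacharya and Das~\cite{banik} took up
the one-round game for finitely many clients on a line.

We consider that game with weights. An instance is a list $V$ of $n$
\emph{voters}, each with a position in $\mathbb R$ and a positive weight;
$w(S)$ denotes the total weight of the voters in $S$. The leader $\PP$ chooses
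$k$ points, and the responder $\QQ$ then chooses $\ell$. Ties are resolved for
$\PP$, so the value of the game is
\[
 \Gamma_{k,\ell}(V):=\max_{|P|=k}\ \min_{|Q|=\ell}\
 w\bigl(\{v\in V:\dist(v,P)\le\dist(v,Q)\}\bigr).
\]
We mostly work with the optimal \emph{loss}
$\tau_{k,\ell}(V):=w(V)-\Gamma_{k,\ell}(V)$. For unit weights, de Berg,
Kisfaludi-Bak and Mehr~\cite{deberg} compute the value in $O(kn^4)$ time.

\paragraph{Earlier work on weighted voters.}
With weights the game is Hakimi's absolute $(\ell|k)$-centroid
problem~\cite{hakimi} on a path. Spoerhase and Wirth~\cite{sw} described the
best response and proved the leader's problem NP-hard when $k$ and $\ell$ are
part of the input. For $\ell=1$, Lazar and Tamir~\cite{lt} gave an
$O(kn\log^2n)$ algorithm, which Maharaj~\cite[\S3]{maharaj} improved to
$O(n\log n)$ by carrying out a greedy placement in one linear sweep. One of the
closing questions of~\cite{maharaj} is whether this sweep extends to $\ell=2$.
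We know of no earlier lower bound for any fixed $\ell$. In particular, the
results above leave room for an $f(\ell)\,n\log n$ algorithm.

\paragraph{Sources of hardness.}
The Orthogonal Vectors problem (OV) asks whether two lists of $m$ vectors in
$\{0,1\}^d$ contain an orthogonal pair, one vector from each list. The
\emph{OV hypothesis} says that for every $\varepsilon>0$ there is a $c$ such
that OV with $d=c\log m$ has no $O(m^{2-\varepsilon})$-time algorithm. It
follows from the Strong Exponential Time Hypothesis (SETH)~\cite{williams}.

The $r$-SUM problem asks whether $r$ lists of $m$ integers contain one number
each with total zero. Meet-in-the-middle solves it with exponent
$\lceil r/2\rceil$. This was long conjectured to be optimal, but was beaten in
2026 for $r=3$ by Alman and Vassilevska Williams~\cite{avw}, and for all odd
$r$ by Chan, Itakura, Ma and Yu~\cite{cimy}. To our knowledge the even case is
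open. In view of this we compare the game with $r$-SUM by reductions in both
directions, which keep their meaning whatever the complexity of $r$-SUM turns
out to be.

\subsection*{Our contribution}

\begin{enumerate}
\item \textbf{Instances from sumsets (Section~\ref{sec:sumsets}).}
We construct instances with $k=\ell+1$ in which the leader's task is to choose
a long hole in each of $\ell$ sumsets $X_i+Y_i$, subject to one linear
equation. That lengths accumulate over consecutive gaps is also the source of
hardness in~\cite{sw}. The new feature is that a single gap with $m$ voters
offers $\Theta(m^2)$ choices.

\item \textbf{One responding facility (Section~\ref{sec:one}).}
For unsorted input and $2\le k\le n/2$, algebraic computation trees need depth
$\Omega(n\log n)$ (Theorem~\ref{thm:one}). This matches Maharaj's bound.

\item \textbf{Two responding facilities (Section~\ref{sec:two}).}
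We compute $\Gamma_{k,2}$ in $O(n^2\log^2n)$ time for real input and every $k$
(Theorem~\ref{thm:two-upper}). Under the OV hypothesis the exponent $2$ is
optimal for every fixed $k\ge3$ (Theorem~\ref{thm:two-lower}), so the sweep has
no near-linear extension to $\ell=2$ for weighted voters. Three facilities
always keep half the voters against two~\cite[\S4]{maharaj}; it is the margin
that is hard to find.

\item \textbf{Any fixed number (Section~\ref{sec:many}).}
Let $\gamma_\ell$ and $s_r$ be the optimal randomised exponents of the game and
of $r$-SUM on integer input. For $\ell\ge2$ we prove unconditionally that
\[
 s_{2\ell-1}\le\gamma_\ell\le\ell+4
 \qquad\text{and}\qquad
 \gamma_\ell=s_{2\ell-1}+o(\ell)\quad(\ell\to\infty)
\]
(Theorems~\ref{thm:many-upper}--\ref{thm:converse}). If $s_r=r/2$ for all even
$r$, then $\gamma_\ell\ge\ell-\frac12$, so each responding facility costs about
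a factor $n$. The game is also W[1]-hard with parameter $k+\ell$.
\end{enumerate}

Table~\ref{tab:results} collects the bounds. Running times for real input refer
to the real RAM, and hidden constants may depend on $\ell$ but not on $k$ unless
$k$ is fixed. Our lower bounds for $\ell\ge2$ use the weights, and are not
claims about the unit-weight game. Proofs of three auxiliary tools, adapted from
earlier work, are in Appendix~\ref{app:tools}.

\begin{table}[t]
\centering
\caption{The time to compute $\Gamma_{k,\ell}$ for $n$ weighted voters. The
upper bounds hold for all $k$, and the lower bounds already for $k=\ell+1$.}
\label{tab:results}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{llll}
\toprule
$\ell$ & upper bound & lower bound & lower bound assumes\\
\midrule
$1$ & $O(n\log n)$~\cite{maharaj} & $\Omega(n\log n)$ & algebraic trees, unsorted input\\
$2$ & $O(n^2\log^2n)$ & $n^{2-o(1)}$ & OV hypothesis (or SETH)\\
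fixed, $\ge3$ & $O(n^{\ell+4}\log n)$ & $n^{\ell-1/2-o(1)}$ & $s_r=r/2$ for even $r$\\
\bottomrule
\end{tabular}
\end{table}

\section{The Structure of the Game}
\label{sec:structure}

A \emph{block} $B$ is a non-empty set consisting of all voters in some
interval, and $\spn(B):=\max B-\min B$. A block is \emph{admissible} for an open
interval $G=(a,b)$ if $B\subseteq G$ and $2\spn(B)<b-a$. Let $h(G)$ be the
largest weight of an admissible block, or $0$ if there is none. Thus
$h(G)=w(G)$ for unbounded $G$, and both $h$ and $w$ are monotone under
inclusion. The \emph{gaps} of a strategy $P$ are the components of
$\mathbb R\setminus P$. Each gap $G$ has two \emph{marginals}, $h(G)$ and
$w(G)-h(G)$.

\begin{theorem}[{Spoerhase and Wirth~\cite{sw}; see~\cite[\S2]{maharaj}}]
\label{thm:decomp}
One facility of $\QQ$ can win any given admissible block of a gap, and
$h(G)\ge w(G)-h(G)$ for every gap $G$. The largest weight that $\ell$ facilities
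can win against $P$ is the sum of the $\ell$ largest marginals of $P$, padded
with zeros if necessary.
\end{theorem}

We call this sum the loss of $P$. The rest of the section prepares the
algorithms. Merge voters at equal positions and sort them as $u_1<\dots<u_n$.
We may assume $k<n$, since otherwise the loss is zero. Let $\WW$ consist of $0$
and all block weights, so $|\WW|=O(n^2)$. Add two weightless sentinels $u_0<u_1$
and $u_{n+1}>u_n$, each at distance $2(u_n-u_1)+1$ from the nearest voter.

A \emph{chain} is a sequence $u_0=p_0\le p_1\le\dots\le p_{k+1}=u_{n+1}$. Its
gaps are the intervals $G_i=(p_i,p_{i+1})$, and its marginals and loss are
defined as above. An interval that reaches a sentinel and contains a voter is so
long that $h=w$ on it. Hence a chain has the same loss as the strategy
$\{p_1,\dots,p_k\}$, and every strategy becomes a chain of the same loss when
its points beyond the sentinels are moved onto them. Extra facilities cannot
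harm $\PP$, so $\tau_{k,\ell}(V)$ is the least loss of a chain.

Let $\FF$ be a family of blocks that is \emph{upward closed}: a block containing
a member is a member. The main example is $\FF_t:=\{B:w(B)>t\}$. With
$\min\emptyset=\infty$, and for $a\in[u_0,u_{n+1}]$, put
\begin{align*}
 \rho_\FF(G)&:=\min\{2\spn(B):B\in\FF,\ B\subseteq G\},\\
 N_\FF(a)&:=\max\{b\in[a,u_{n+1}]:b-a\le\rho_\FF((a,b))\}.
\end{align*}
For $\FF=\FF_t$ the condition on $b$ says $h((a,b))\le t$, so $N_\FF$ is the
greedy step of~\cite{sw,lt,maharaj}. Its mirror image, which steps to the left,
is written $N^-_\FF$.

\begin{lemma}[Greedy step]
\label{lem:step}
\begin{enumerate}
\item[(i)] $N_\FF(a)$ exists, is non-decreasing in $a$, and does not decrease
when $\FF$ shrinks.
\item[(ii)] If $a<b<u_{n+1}$ and no voter lies at $b$, then $N_\FF(a)=b$ iff
$b-a=\rho_\FF((a,b))$.
\item[(iii)] There is a data structure that evaluates $\rho_\FF$ and $N_\FF$ in
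$O(\log n)$ time. It is built for $\FF_t$ in $O(n)$ time. Inserting or deleting
one block, with $\FF$ staying upward closed, takes $O(\log n)$ time.
\end{enumerate}
\end{lemma}

\section{Instances from Sumsets}
\label{sec:sumsets}

Let $U$ be a positive integer, let $X_1,Y_1,\dots,X_\ell,Y_\ell$ be non-empty
sets of integers in $[-U,U]$, and put $S_i:=X_i+Y_i$. Let $\Delta\ge0$ be an
integer smaller than every $\max S_i$; in particular $\Delta<2U$. For real
$z\in[0,\Delta]$ write $\nx_i(z):=\min\{s\in S_i:s>z\}$, and define
\[
 \Phi:=\max\Bigl\{\sum_{i=1}^{\ell}\nx_i(z_i)\ :\
 z_1,\dots,z_\ell\ge0,\ \ \sum_{i=1}^{\ell}z_i=\Delta\Bigr\}.
\]
So $\Phi$ is large when $\Delta$ splits into summands each of which is followed
by a long hole of its sumset.

We turn this into a game. Put $Z:=12U$, $H:=6\ell U$ and $E:=2\ell Z-2\Delta$.
For $k\ge\ell+1$, the instance $V$ has $k-\ell+1$ \emph{anchors} of weight
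$(\ell+1)H$, placed at $E$ and at $0,-1,\dots,-(k-\ell-1)$. It also has $\ell$
\emph{clusters} (Fig.~\ref{fig:cluster}). With $o_i:=2(i-1)Z+6U$, cluster $i$
consists of:
\begin{itemize}
\item for each $x\in X_i$, a \emph{left voter} at $o_i+x$ of weight $x^+-x$,
where $x^+$ is the successor of $x$ in $X_i\cup\{3U\}$;
\item for each $y\in Y_i$, a \emph{right voter} at $o_i+Z-y$ of weight $y^+-y$,
where $y^+$ is the successor of $y$ in $Y_i\cup\{3U\}$;
\item two \emph{posts} of weight $H$, at $o_i+2U$ and $o_i+Z+2U$.
\end{itemize}
There are $k+\ell+1+\sum_i(|X_i|+|Y_i|)$ voters in all.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.44cm,y=1cm]
 \draw[thick] (-0.6,0)--(24.4,0);
 \foreach \x in {0,23.6} \draw[very thick] (\x,-0.2)--(\x,0.2);
 \node[below] at (0,-0.2) {$p_{i-1}$};
 \node[below] at (23.6,-0.2) {$p_i$};
 \foreach \x in {5,5.6,6.3,6.9,17.1,17.7,18.3,19}
   \draw[fill=black!25] (\x,0) circle (1.8pt);
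 \foreach \x in {8,20} \filldraw (\x,0) circle (3.4pt);
 \node[below] at (5.9,-0.15) {\scriptsize $X_i$};
 \node[below] at (18,-0.15) {\scriptsize $Y_i$};
 \draw[very thick,|-|] (6.3,0.55)--(17.7,0.55);
 \node at (12,0.9) {\small span $Z-(x+y)$, weight $H+6U-(x+y)$};
 \draw[<->] (8,-0.8)--(20,-0.8);
 \node[below] at (14,-0.8) {\scriptsize posts at distance $Z$};
\end{tikzpicture}
\caption{One cluster. The posts keep the leader from making the gap longer than
$2Z$. If the gap has length $2(Z-z)$, the responder has to give up some
$x+y>z$.}
\label{fig:cluster}
\end{figure}

\begin{lemma}[Sumset instances]
\label{lem:sumset}
$\tau_{k,\ell}(V)=(\ell+1)H-\Phi$.
\end{lemma}

\begin{proof}
Call $P$ \emph{regular} if it occupies every anchor and all its gaps inside
$[0,E]$ have length at most $2Z$.

\emph{Irregular strategies lose at least $(\ell+1)H$.} The responder wins any
unoccupied voter by standing on it, so we may assume that all anchors are
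occupied. Then some gap inside $[0,E]$ is longer than $2Z$. The $2\ell$ posts
are exactly the points of $8U+Z\mathbb Z$ in $(0,E)$, so this gap contains two
consecutive posts. They span an admissible block, and one facility wins both.
The leader has only $\ell-1$ points off the anchors, so at least $\ell+1$ posts
are unoccupied. The other $\ell-1$ facilities of $\QQ$ win one further post
each.

\emph{The loss of a regular strategy.} Since $E>2(\ell-1)Z$, a regular $P$ has
all its $\ell-1$ free points in $(0,E)$. Write its points in $[0,E]$ as
$0=p_0<\dots<p_\ell=E$, and put $p_i-p_{i-1}=2(Z-z_i)$. This is a bijection
between regular strategies and vectors $z\ge0$ with $\sum z_i=\Delta$. We have
$2iZ-4U<p_i\le2iZ$, while cluster $i$ lies in $[2(i-1)Z+5U,\ 2iZ-4U]$. So the
gap $G=(p_{i-1},p_i)$ contains precisely cluster $i$, and the gaps outside
$[0,E]$ are empty.

A block in $G$ is admissible iff its span is less than $Z-z_i$. It therefore
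contains at most one post. If it contains a left voter and a right voter, it
runs from some $o_i+x$ to some $o_i+Z-y$. The weights of such a block telescope
to $(3U-x)+H+(3U-y)$, and the block is admissible iff $x+y>z_i$. The best block
of this kind thus weighs $H+6U-\nx_i(z_i)\ge H+4U$.

The left voters weigh at most $4U$ in total, and so do the right voters. Hence
every other admissible block weighs at most $H+4U$. Since $w(G)\le2H+8U$, we get
\[
 h(G)=H+6U-\nx_i(z_i)\ \ge\ H+4U\ \ge\ w(G)-h(G).
\]
The $\ell$ largest marginals are therefore the $\ell$ values $h(G)$. As
$6\ell U=H$, the loss is $(\ell+1)H-\sum_i\nx_i(z_i)$. This is less than
$(\ell+1)H$, and minimising over $z$ proves the lemma. \qed
\end{proof}

\section{A Lower Bound for $\Gamma_{k,1}$}
\label{sec:one}

For $\ell=1$ a simpler version of one cluster is enough. We use Ben-Or's
theorem~\cite{benor}: there are constants $c_1,c_2>0$ such that an algebraic
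computation tree deciding a subset of $\mathbb R^m$ with $C$ connected
components has depth at least $c_1\log C-c_2m$.

\begin{theorem}
\label{thm:one}
For $2\le k\le n/2$, every algebraic computation tree that computes
$\Gamma_{k,1}$ from an unsorted list of $n$ weighted voters has depth
$\Omega(n\log n)$. For fixed $k\ge2$ this also holds for multisets of $n$
unit-weight voters.
\end{theorem}

\begin{proof}
Given $x\in[1,m]^m$, place unit voters at $x_i$ and at $m+1+i$ for
$1\le i\le m$. Add $k$ anchors of weight at least $m+1$, at $2m+2$ and at
$0,-1,\dots,2-k$. The optimal loss is at most $m$ iff the strategy that occupies
all anchors has loss at most $m$, that is, iff $h((0,2m+2))\le m$.

Let $x_{(1)}\le\dots\le x_{(m)}$ be the sorted coordinates. Any $m+1$
consecutive voters of the gap $(0,2m+2)$ run from some $x_{(i)}$ to $m+1+i$.
Their span is less than $m+1$ iff $x_{(i)}>i$. Hence $\tau_{k,1}\le m$ iff
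$x_{(i)}\le i$ for all $i$.

With $O(m)$ more steps we can test whether $x\in[1,m]^m$ and
$\sum x_i=m(m+1)/2$. The three conditions together hold exactly at the $m!$
permutations of $(1,\dots,m)$, so the depth is $\Omega(m\log m)$. With weights
take $m=\lfloor(n-k)/2\rfloor$. With unit weights build each anchor from $m+1$
voters and take $m=\lfloor(n-k)/(k+2)\rfloor$. In both cases any spare voters go
on an anchor. \qed
\end{proof}

The restriction $k\ge2$ is needed: for $k=\ell=1$ a weighted median is optimal,
and it is found in linear time.

\section{$\Gamma_{k,2}$ in Near-Quadratic Time}
\label{sec:two}

\subsection{An upper bound}

For $\ell=2$, Theorem~\ref{thm:decomp} says that a chain has loss at most $D$
iff
\begin{equation}
\label{eq:two}
 w(G_i)\le D\ \text{ for all }i,\qquad
 h(G_i)+h(G_j)\le D\ \text{ for all }i\ne j.
\end{equation}
For an upward closed family $\FF$, run the greedy from both ends:
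\[
 L_0:=u_0,\quad L_i:=N_\FF(L_{i-1}),\qquad
 R_k:=u_{n+1},\quad R_{i-1}:=N^-_\FF(R_i)\qquad(1\le i\le k).
\]
Let $I_i:=(L_i,R_i)$, which is empty if $L_i\ge R_i$. It is what remains after
$i$ steps from the left and $k-i$ steps from the right.

\begin{lemma}[One exceptional gap]
\label{lem:exceptional}
$\tau_{k,2}(V)\le D$ iff there are $t\in\WW$ with $t\le D/2$ and
$i\in\{0,\dots,k\}$ such that, for $\FF=\FF_t$, we have $w(I_i)\le D$ and
$h(I_i)\le D-t$.
\end{lemma}

\begin{proof}
Given a chain satisfying~\eqref{eq:two}, let $G_i$ maximise $h$ and put
$t:=\max_{j\ne i}h(G_j)$. Then $t\le D/2$ and $h(G_i)\le D-t$. Induction with
Lemma~\ref{lem:step}(i) gives $p_i\le L_i$ and $p_{i+1}\ge R_i$, so
$I_i\subseteq G_i$.

Conversely, take the chain
$L_0,\dots,L_i,\max\{L_i,R_i\},\dots,\max\{L_i,R_k\}$. One of its gaps is $I_i$.
All others have $h\le t$, and hence $w\le2t\le D$. So~\eqref{eq:two} holds. \qed
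\end{proof}

A fresh linear sweep for every $t$ would take cubic time. Instead we let $t$
grow and maintain the greedy points. One change of $t$ may move almost all of
them, but we show that they move in few rigid groups. To monitor all the
intervals $I_i$ at once we use a variant of Ji's ``segment tree
beats''~\cite{ji}.

\begin{lemma}
\label{lem:beats}
Let $K$ and $M$ be arrays of length $m$, where $K$ may contain $\pm\infty$. Any
$q$ operations of the following kinds take $O((m+q)\log m)$ time in total:
assign one entry $K_i$; add a constant to $M$ on a range; replace $K_i$ by
$\min\{K_i,x\}$ for all $i$ in a range; report $\max_i(K_i+M_i)$.
\end{lemma}

\begin{theorem}
\label{thm:two-upper}
For positive real weights and every $k\ge1$, the value $\Gamma_{k,2}(V)$ and an
optimal strategy can be found in $O(n^2\log^2n)$ time.
\end{theorem}

\begin{proof}
We first decide $\tau_{k,2}\le D$, for a given $D\ge0$, in $O(n^2\log n)$ time.
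Let $t$ increase through $\WW\cap[0,D/2]$, and maintain $\FF=\FF_t$ and
$\FF'=\FF_{D-t}$. Between consecutive values of $t$, delete blocks from $\FF$
one at a time, lightest first, and insert blocks into $\FF'$ one at a time,
heaviest first. The weights are positive, so both families stay upward closed.
There are $O(n^2)$ updates.

The \emph{cells} are the points $u_0,\dots,u_{n+1}$ and the open intervals
between consecutive ones. By Lemma~\ref{lem:step}(i), each $L_i$ only moves
right and each $R_i$ only moves left. So these points change cell $O(kn)$ times
in total.

\emph{Maintaining the greedy points.} We treat $L$; the case of $R$ is
symmetric. The \emph{slack} of $L_j$ is its distance to the first $u_x\ge L_j$.
Keep the points and their slacks in a balanced tree with range addition and
range minima and maxima.

Suppose a block $B$ is deleted from $\FF$. Unless $L_j=u_{n+1}$, the step from
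$L_{j-1}$ is stopped at $L_j$ by a block inside $(L_{j-1},L_j]$. So the equation
$L_j=N_\FF(L_{j-1})$ between the old points can fail only if
$B\subseteq(L_{j-1},L_j]$. This holds for at most one index $i$. If there is
one, start there and repeat the following until the index exceeds $k$.
\begin{enumerate}
\item Recompute $L_i:=N_\FF(L_{i-1})$, and let $\delta\ge0$ be its increase.
If $\delta=0$, stop.
\item If $L_i$ changed cell, continue with index $i+1$.
\item Otherwise find the first $j>i$ with slack at most $\delta$, or put $j=k+1$
if there is none. Add $\delta$ to $L_{i+1},\dots,L_{j-1}$ and continue with
index $j$.
\end{enumerate}
In step~3 the points $L_i,\dots,L_{j-1}$ all move by $\delta$ within open cells.
The intervals between them keep their lengths and their voters, so the new
values are correct by Lemma~\ref{lem:step}(ii).

Consider the recomputation of $L_j$ that follows step~3. If $L_j$ has slack
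zero, it either stays, which ends the loop, or changes cell. If its slack lies
in $(0,\delta]$, let $u_x$ be the right end of its cell. The interval from the
new $L_{j-1}$ to $u_x$ has the same voters as the old $(L_{j-1},L_j)$ and is no
longer. So the new $L_j$ is at least $u_x$, and $L_j$ changes cell. Thus one of
any two consecutive rounds ends the loop or changes a cell. Over the whole sweep
there are $O(n^2+kn)=O(n^2)$ rounds, each taking $O(\log n)$ time.

\emph{Maintaining the test.} Put $M_i:=L_i-R_i$. Put $K_i:=\rho_{\FF'}(I_i)$ if
$w(I_i)\le D$, and $K_i:=-\infty$ otherwise. Index $i$ satisfies
Lemma~\ref{lem:exceptional} iff $K_i+M_i\ge0$. Each round above changes $M$ by
$O(1)$ range additions. The voters of $I_i$ depend only on the cells of $L_i$
and $R_i$, and we recompute $K_i$ whenever one of these cells changes.

When a block $B$ enters $\FF'$, we must cap $K_i$ at $2\spn(B)$ for all $i$ with
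$L_i<\min B$ and $R_i>\max B$. Both $L$ and $R$ are non-decreasing in $i$, so
these indices form a range, which is found in $O(\log n)$ time. Altogether we
make $O(n^2)$ operations of Lemma~\ref{lem:beats}, including one report for
each $t$.

\emph{The search for $D$.} By~\eqref{eq:two}, $\tau_{k,2}\in\WW+\WW$. Once $\WW$
is sorted, the sum of any given rank is found in $O(|\WW|)$ time~\cite{fj}.
Binary search over the ranks needs $O(\log n)$ decisions. A successful pair
$(t,i)$ at the optimal $D$ gives an optimal chain as in
Lemma~\ref{lem:exceptional}. \qed
\end{proof}

\subsection{A lower bound}

We let the position of one facility select a pair of vectors. Selecting a pair
by a geometric parameter is a known device, used for translations by Bringmann
and Nusser~\cite{bn}. Lemma~\ref{lem:sumset} makes it available in the game.

\begin{theorem}
\label{thm:two-lower}
Fix $k\ge3$ and $\varepsilon>0$. Under the OV hypothesis, and hence under SETH,
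$\Gamma_{k,2}$ cannot be computed in $O(n^{2-\varepsilon})$ time. This holds
even for sorted voters whose positions and weights are integers of $O(\log n)$
bits.
\end{theorem}

\begin{proof}
Let $a_0,\dots,a_{m-1}$ and $b_0,\dots,b_{m-1}$ be vectors in $\{0,1\}^d$. We
may assume that none is zero. With $0\le i,j<m$ and $1\le c\le d$, put
\begin{align*}
 X_1&:=\{cm^2+im+1:a_i[c]=1\}\cup\{(d+1)m^2+1\},& X_2&:=\{im+1\},\\
 Y_1&:=\{-cm^2+j:b_j[c]=1\},& Y_2&:=\{j\},
\end{align*}
and let $\Delta:=m^2-1$ and $U:=(d+1)m^2+1$. Then $S_2=\{1,\dots,m^2\}$. All
sums using the last element of $X_1$ exceed $m^2$; in particular
$\max S_1>\Delta$. Any other element of $S_1$ has the form $(c-c')m^2+im+j+1$
with $a_i[c]=b_j[c']=1$, and it lies in $[1,m^2]$ iff $c=c'$. Therefore
\[
 im+j+1\in S_1\iff a_i\text{ and }b_j\text{ are not orthogonal}.
\]
If no pair is orthogonal, then $\nx_1(z),\nx_2(z)\le z+1$ on $[0,\Delta]$, and
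$\Phi\le\Delta+2$. If $a_i$ and $b_j$ are orthogonal, then $z_1=im+j$ and
$z_2=\Delta-z_1$ give $\Phi\ge\Delta+3$.

By Lemma~\ref{lem:sumset}, the value of one game thus decides OV. The game has
between $m$ and $O(dm)$ voters, its numbers are $O(dm^2)$ in absolute value, and
it is built and sorted in $O(dm\log(dm))$ time. For any $d=O(\log m)$, an
$O(n^{2-\varepsilon})$ algorithm with $\varepsilon<1$ would solve OV in
$O(m^{2-\varepsilon/2})$ time. \qed
\end{proof}

\section{The Exponent $\gamma_\ell$}
\label{sec:many}

We now ask how the running time grows with $\ell$.

\begin{definition}
For fixed $\ell$, let $\gamma_\ell$ be the infimum of all $c$ such that a
bounded-error randomised algorithm computes $\Gamma_{k,\ell}(V)$ in time
$n^c\lambda^{O(1)}$, given $k$ and $n$ voters whose positions and weights are
$\lambda$-bit integers. For $r\ge2$, let $s_r$ be the corresponding infimum for
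$r$-SUM on lists of $n$ integers of $\lambda$ bits.
\end{definition}

\subsection{An upper bound}

As is usual for sums of largest terms~\cite{ot}, and as in~\cite{sw,deberg}, we
fix a threshold $t\ge0$. The \emph{excess} of an interval $G$ is
\[
 \ex_t(G):=\max\{0,\ h(G)-t,\ w(G)-2t\}.
\]
It is monotone under inclusion. It lies in the set $\mathcal E_t$ of
non-negative members of $\{0\}\cup(\WW-t)\cup(\WW-2t)$, which has size $O(n^2)$.

\begin{lemma}[Thresholds]
\label{lem:threshold}
For every $t\ge0$, the loss of a chain is at most $\ell t+\sum_i\ex_t(G_i)$.
Equality holds when $t$ is the $\ell$-th largest marginal. For that $t$ we have
$t\in\WW-\WW$, and at most $\ell-1$ gaps have positive excess.
\end{lemma}

\begin{proof}
Since $h(G)\ge w(G)-h(G)$, the excess of $G$ is the sum of $\max\{0,\mu-t\}$
over its two marginals $\mu$. Each of the $\ell$ largest marginals satisfies
$\mu\le t+\max\{0,\mu-t\}$, which gives the inequality. If $t$ is the $\ell$-th
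largest marginal, these $\ell$ inequalities are tight, and only the $\ell-1$
largest marginals can exceed $t$. Every marginal lies in $\WW-\WW$. \qed
\end{proof}

Fix $t$. For a \emph{budget} $e\ge0$, let $N_e(a)$ be the largest
$b\in[a,u_{n+1}]$ with $\ex_t((a,b))\le e$. This is $N_{\FF_{t+e}}(a)$, cut off
at the first voter at which the weight to the right of $a$ exceeds $2t+e$. It is
non-decreasing in $a$, and takes $O(\log n)$ time after $O(n)$ preprocessing.

For a budget sequence $\mathbf e=(e_1,\dots,e_{|\mathbf e|})$, put
$F_{0,0}(a):=a$ and
\begin{equation}
\label{eq:dp}
 F_{i,j}(a):=\max\bigl\{N_0(F_{i-1,j}(a)),\ N_{e_j}(F_{i-1,j-1}(a))\bigr\}
\end{equation}
for $1\le i\le k+1$ and $0\le j\le\min\{i,|\mathbf e|\}$, omitting undefined
terms. By monotonicity, $F_{i,j}(a)$ is the furthest point reachable from $a$ by
$i$ consecutive gaps of which $j$ have excess at most $e_1,\dots,e_j$, in this
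order, and the others have excess zero. Write
$F_i^{\mathbf e}:=F_{i,|\mathbf e|}$, and call $\sum_je_j$ the \emph{cost} of
$\mathbf e$. For $|\mathbf e|\le\ell$ and a given $a$, the whole table takes
$O(n\log n)$ time.

\begin{theorem}
\label{thm:many-upper}
For fixed $\ell\ge2$, positive real weights and every $k$, the value
$\Gamma_{k,\ell}(V)$ can be computed in $O(n^{2\lceil\ell/2\rceil+3}\log n)$
time. In particular $\gamma_\ell\le\ell+4$.
\end{theorem}

\begin{proof}
Consider an optimal chain, and let $t$ be its $\ell$-th largest marginal. We
single out one gap $G^*$, with excess $e^*$. If $t\in\WW$, take a gap of largest
excess. Otherwise take a gap with $t=w(G^*)-h(G^*)$; then $e^*=h(G^*)-t>0$. In
both cases $(t,e^*)$ belongs to an explicit set of $O(n^4)$ non-negative pairs,
and at most $\ell-2$ other gaps have positive excess. Some point $p_i$ of the
chain has at most $J:=\lceil\ell/2\rceil-1$ of these other gaps on each side.

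The algorithm tries every pair $(t,e^*)$. It lists the $O(n^{2J})$ sequences
made of at most $J$ members of $\mathcal E_t$, with $e^*$ optionally inserted at
one place. For each sequence it computes the reach $F_i^{\mathbf e}(u_0)$ for
all $i$, and likewise the leftward reaches from $u_{n+1}$. For each $i$ it then
finds the cheapest two sequences such that $i$ gaps from the left meet or
overlap $k+1-i$ gaps from the right. Sorting the reaches and taking prefix
minima of the costs does this in $O(n^{2J}\log n)$ time.

After any overlap is trimmed, two such sequences give a chain. By
Lemma~\ref{lem:threshold} its loss is at most $\ell t$ plus the two costs. For
the sequences of the optimal chain this bound equals $\tau_{k,\ell}$. So the
least bound found is $\tau_{k,\ell}$. The total time is
$O(n^4\cdot n^{2J}\cdot n\log n)$. \qed
\end{proof}

\subsection{A lower bound}

Each cluster will carry two lists of a $(2\ell-1)$-SUM instance, as the two
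digits of a mixed-radix number. The first cluster carries only one list and uses
a different radix. Its spare digit couples the low digits to the high ones;
without this, the two groups would obey separate equations.

\begin{lemma}[Encoding sums]
\label{lem:encode}
Let $\ell,q\ge2$ and $A\ge1$ be integers, and let
$f_1,\dots,f_\ell,g_2,\dots,g_\ell$ be $q$-periodic functions from $\mathbb Z$
to $\mathbb Z\cap[-A,A]$. In time near-linear in its size one can build an
instance $V$ with $O(\ell^2q)$ voters and a number $D$, using integers of
$O(\log(\ell qA))$ bits, with the following properties.
\begin{enumerate}
\item[(a)] If $\tau_{\ell+1,\ell}(V)\le D$, then some arguments satisfy
$\sum_{c=1}^\ell f_c(i_c)+\sum_{c=2}^\ell g_c(j_c)=0$.
\item[(b)] If such arguments exist with
$\sum_{c=1}^\ell i_c\equiv\sum_{c=2}^\ell j_c\pmod q$, then
$\tau_{\ell+1,\ell}(V)\le D$.
\end{enumerate}
\end{lemma}

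\begin{proof}
Let $g_1:=0$, $q_1:=q+1$, and $q_c:=q$ for $c\ge2$. Put $C:=3\ell A$,
$T:=2\ell q^2+\ell q$, $\Delta:=3CT$, and
\begin{align*}
 X_c&:=\{3Ci+f_c(i):0\le i<q_c\}+\{0,2C\},\\
 Y_c&:=\{3Cq_cj+g_c(j):-1\le j\le3\ell q\}.
\end{align*}
For $i,j$ in these ranges and $s=jq_c+i$, write
$\theta_c(s):=3Cs+f_c(i)+g_c(j)$. The numbers $s$ run once through an interval
of integers that includes $-1$ and $T+1$. We have $\theta_c(-1)<0$ and
$\theta_c(T+1)>\Delta$. Let $V$ be the instance of Lemma~\ref{lem:sumset}, with
the least valid $U$, and put $D:=(\ell+1)H-\Delta-2\ell C$.

The set $S_c$ consists of the numbers $\theta_c(s)$ and $\theta_c(s)+2C$. Since
$4A<C$, the difference $\theta_c(s+1)-\theta_c(s)$ lies strictly between $2C$
and $4C$. Hence $\nx_c(z)\le z+2C$ on $[0,\Delta]$, with equality iff $z$ is one
of the $\theta_c(s)$. By Lemma~\ref{lem:sumset}, $\tau_{\ell+1,\ell}(V)\le D$
iff $\Phi\ge\Delta+2\ell C$, and so iff there are $i_c,j_c$ in the given ranges
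with
\begin{equation}
\label{eq:theta}
 \theta_c(j_cq_c+i_c)\ge0\ \text{ for all }c,\qquad
 \sum_{c=1}^\ell\theta_c(j_cq_c+i_c)=3CT.
\end{equation}

(a) If~\eqref{eq:theta} holds, then $\sum_c(f_c(i_c)+g_c(j_c))$ is a multiple of
$3C$. Its absolute value is at most $2\ell A<3C$, so it is zero.

(b) By periodicity we may take all $i_c\in[0,q-1]$, and $j_c\in[1,q]$ for
$c\ge3$. Let $I:=\sum_ci_c<\ell q$. By the congruence we may further take
$j_2=\ell q+I-\sum_{c\ge3}j_c$. Put $j_1:=\ell q-I$. All $j_c$ are now positive
and they add up to $2\ell q$, so they are in range and
\[
 \sum_{c=1}^\ell(j_cq_c+i_c)=q\sum_{c=1}^\ell j_c+j_1+I=T.
\]
Each $j_cq_c+i_c$ is positive, and so is its image under $\theta_c$. The values
of the $f_c$ and $g_c$ cancel, so~\eqref{eq:theta} holds. \qed
\end{proof}

The congruence in (b) is arranged by hashing, as in the reductions to
convolution problems of P\u{a}tra\c{s}cu~\cite{patrascu} and of Abboud and
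Lewi~\cite{al}.

\begin{theorem}
\label{thm:many-lower}
For every $\ell\ge2$ we have $\gamma_\ell\ge s_{2\ell-1}$, even if the game is
restricted to $k=\ell+1$. Moreover, for integer input in binary, deciding
whether $\Gamma_{k,\ell}(V)$ reaches a given number is W[1]-hard with parameter
$k+\ell$.
\end{theorem}

\begin{proof}
Let $r=2\ell-1$, and take $r$ non-empty lists of at most $m$ distinct integers
of absolute value below $2^\lambda$. Assign one list to each of the functions
$f_1,\dots,f_\ell,g_2,\dots,g_\ell$. Choose $q$ uniformly among the first
$2rm(\lambda+1)$ primes, so that $q=O(m\lambda\log(m\lambda))$. Let $f_c(i)$ be
a member of its list congruent to $i$ modulo $q$, and $g_c(j)$ a member of its
list congruent to $-j$. If there is no such member, use any member.

If the lists have no solution, then $\tau_{\ell+1,\ell}(V)>D$ by
Lemma~\ref{lem:encode}(a). Otherwise fix a solution. At most $rm(\lambda+1)$
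primes divide a difference between one of its numbers and another member of the
same list. So with probability at least $\frac12$, each of its numbers is alone
in its residue class within its list. The solution then appears among the
function values, at arguments with $\sum i_c-\sum j_c\equiv0\pmod q$, and
Lemma~\ref{lem:encode}(b) applies. Two independent trials give bounded error.
The game has $O(q)$ voters, which proves $\gamma_\ell\ge s_{2\ell-1}$.

For the second claim start from $(2\ell-2)$-SUM, which is W[1]-hard in the
number of lists~\cite{df}. Take $q=m\ge2$ and $f_1=0$, and let each of the other
$2\ell-2$ functions enumerate one list. The argument $i_1$ is then free, so the
congruence in (b) can always be met. This reduction is deterministic and
polynomial, and has $k+\ell=2\ell+1$. \qed
\end{proof}

\begin{corollary}
\label{cor:even}
If $s_r=r/2$ for all even $r$, then $\ell-\frac12\le\gamma_\ell\le\ell+4$ for
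all $\ell\ge2$.
\end{corollary}

\begin{proof}
Replacing pairs of lists by their sumsets shows $s_{2r}\le2s_r$. Hence
$\gamma_\ell\ge s_{2\ell-1}\ge\frac12s_{4\ell-2}=\ell-\frac12$. \qed
\end{proof}

\subsection{A converse reduction}

We finally show that, to first order in $\ell$, nothing but $r$-SUM stands in
the way of a faster algorithm. The plan is to cut the chain into $r$ parts
instead of two. A middle part does not know where it starts, so we first describe
its effect on all starting points.

\begin{lemma}[Few pieces]
\label{lem:pieces}
Let the input consist of $\lambda$-bit integers, let $t\in\WW-\WW$ be
non-negative, and let $\mathbf e$ be a sequence of at most $\ell$ members of
$\mathcal E_t$. The maps $F_i^{\mathbf e}$ send integers to integers. In time
$n^{3+o(1)}\lambda^{O(1)}$ one can split the integers of $[u_0,u_{n+1}]$ into
$O(n^2)$ intervals, on each of which every $F_i^{\mathbf e}$ is a constant or a
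translation.
\end{lemma}

\begin{proof}
Let the \emph{rank} of $a$ be the largest $x$ with $u_x\le a$. Suppose that $a$
has rank $x$ and $N_e(a)$ has rank $y\le n$. For $b\in(u_y,u_{y+1}]$, the
interval $(a,b)$ contains exactly the voters $u_{x+1},\dots,u_y$. Its excess is
therefore at most $e$ iff $b-a\le v$, where $v$ depends only on $x,y,t,e$. Here
$v=-\infty$ if these voters weigh more than $2t+e$. Otherwise $v$ is twice the
span of a block, since $b=u_{y+1}$ is infeasible. Consequently
\[
 N_e(a)=\max\{u_y,\ a+v\}.
\]
For $y=n+1$ the same formula holds with $v=-\infty$.

There are $O(k)$ terms on the right-hand sides of~\eqref{eq:dp}. Each is
non-decreasing in $a$, and so changes rank at most $n+1$ times. Split the domain
at all these changes, obtaining $O(kn)$ intervals. Functions of the form
$\max\{u,a+v\}$ with $u,v\in\mathbb Z\cup\{-\infty\}$ are closed under
composition and maximum. By induction every $F_{i,j}$ has this form on each
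interval.

On such an interval, $F_i^{\mathbf e}$ is first constant and then a translation.
Its constant part, if any, is the image of some $u_y$ under a sequence of steps.
To bound the number of switches, also split the domain wherever one of the
$O(k)$ terms leaves a point $u_y$; by monotonicity this adds only $O(kn)$
splits. On each resulting interval every term is either constantly some $u_y$,
or equal to its argument plus a constant. A switch can then arise only inside
one of the maxima in~\eqref{eq:dp}. We do not need to make these switches common
to all $i$: for each $i$ separately, we cut every interval once more, at the
point where $F_i^{\mathbf e}$ switches. Thus the splitting in the statement is
to be read as one splitting for each $i$, with $O(kn)=O(n^2)$ intervals each.

Each of the $O(n^2)$ common split points is found by binary search, evaluating
the table~\eqref{eq:dp} $O(\lambda)$ times. On a common interval
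$[\alpha,\alpha']$ we have
\[
 F_i^{\mathbf e}(a)=\max\{F_i^{\mathbf e}(\alpha),\
 a+F_i^{\mathbf e}(\alpha')-\alpha'\},
\]
so the last cut for each $i$ is read off from the tables at the two ends. \qed
\end{proof}

We also need the known method of replacing an inequality by a few
equations~\cite{vww,nlz}, in the following form.

\begin{lemma}
\label{lem:bits}
Let $\phi_1,\dots,\phi_r$ be integers of absolute value below $2^\Lambda$. Then
$\sum_c\phi_c\ge0$ iff there is a $\beta\in\{0,\dots,\Lambda\}$ with
$\sum_c\lfloor\phi_c/2^\beta\rfloor\in\{0,\dots,r\}$.
\end{lemma}

\begin{theorem}
\label{thm:converse}
For all $\ell,r\ge2$ we have $\gamma_\ell\le4+(2\lceil\ell/r\rceil+3)\,s_r$.
Consequently
\[
 \lim_{\ell\to\infty}\frac{\gamma_\ell}{\ell}=2\inf_{r\ge2}\frac{s_r}{r}
 \qquad\text{and}\qquad\gamma_\ell=s_{2\ell-1}+o(\ell).
\]
\end{theorem}

\begin{proof}
The loss is an integer, so by binary search it suffices to decide
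$\tau_{k,\ell}\le D$. Put $J:=\lceil\ell/r\rceil$. A chain with fewer than
$\ell$ gaps of positive excess splits into $r$ consecutive parts, possibly
empty, with at most $J$ such gaps each. By Lemma~\ref{lem:threshold} and
monotonicity, $\tau_{k,\ell}\le D$ iff for some non-negative $t\in\WW-\WW$ there
are sequences $\mathbf e_1,\dots,\mathbf e_r$ of at most $J$ members of
$\mathcal E_t$, and counts $i_1,\dots,i_r$, such that
\[
 \sum_ci_c\le k+1,\quad
 \ell t+\sum_c\operatorname{cost}(\mathbf e_c)\le D,\quad
 F_{i_r}^{\mathbf e_r}\circ\dots\circ F_{i_1}^{\mathbf e_1}(u_0)=u_{n+1}.
\]

Try all $O(n^4)$ values of $t$. A \emph{piece} consists of a sequence
$\mathbf e$, a count $i$, and one interval $[\alpha,\alpha']$ of the splitting
for $F_i^{\mathbf e}$ in Lemma~\ref{lem:pieces}. On this interval the map is
either $a\mapsto v$ or $a\mapsto a+v$. There are $O(n^{2J+3})$ pieces, and they
are listed in time $n^{2J+3+o(1)}\lambda^{O(1)}$.

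We must choose $r$ pieces. Try all $2^r$ ways of prescribing which of them are
constant. Put $a_1:=u_0$, and let $a_{c+1}$ be $v_c$ or $a_c+v_c$ accordingly.
The condition on the composition becomes
\[
 \alpha_c\le a_c\le\alpha'_c\quad(1\le c\le r),\qquad a_{r+1}\ge u_{n+1}.
\]
Together with the conditions on counts and costs, these are $2r+3$ inequalities
of the form $\sum_c\phi_c\ge0$, where $\phi_c$ is an integer that depends only
on the $c$-th piece.

By Lemma~\ref{lem:bits}, their conjunction is a disjunction of
$(\lambda+\log n)^{O(r)}$ systems of $2r+3$ equations of the same separated
form. Using the equations as digits in a sufficiently large base turns each
system into a single equation. This is an instance of $r$-SUM with
$O(n^{2J+3})$ numbers of $O(\lambda+\log n)$ bits. We repeat each call
logarithmically often to control the error. As $s_r\ge1$, the first claim
follows.

Let $\sigma:=\inf_rs_r/r$. Fixing $r$ and letting $\ell$ grow gives
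$\limsup\gamma_\ell/\ell\le2s_r/r$, and hence
$\gamma_\ell\le2\sigma\ell+o(\ell)$. On the other side,
Theorem~\ref{thm:many-lower} gives
$\gamma_\ell\ge s_{2\ell-1}\ge(2\ell-1)\sigma$. \qed
\end{proof}

\section{Concluding Remarks}
\label{sec:concl}

For weighted voters, near-linear time is special to a single responding
facility. A second one raises the exponent to exactly $2$ under SETH, and for
large $\ell$ the exponent follows that of $(2\ell-1)$-SUM to first order. The
number of leader facilities matters much less: the lower bounds hold with
$k=\ell+1$, and the upper bounds hold for all $k$.

We leave three questions. (1) Can $\Gamma_{k,1}$ be computed in linear time from
sorted input, where Theorem~\ref{thm:one} does not apply? (2) What is
$\gamma_3$? Our results give $s_5\le\gamma_3\le7$. (3) Is
$\gamma_\ell-s_{2\ell-1}$ bounded, without the hypothesis of
Corollary~\ref{cor:even}?

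\paragraph{Use of AI tools.} This paper was prepared by an AI assistant (Claude,
Anthropic). No proof relies on computation, and the algorithms have not been
implemented.

\appendix
\section{Proofs of the Auxiliary Lemmas}
\label{app:tools}

\begin{proof}[of Lemma~\ref{lem:step}]
For each voter $u_x$, let $r_x$ be the right end of the shortest block of $\FF$
that starts at $u_x$, and put $d_x:=2(r_x-u_x)$. Both are $\infty$ if there is
no such block. By upward closure, $r_x$ is non-decreasing in $x$. Only these
shortest blocks matter, so, as in~\cite[\S3]{maharaj},
\[
 \rho_\FF((a,b))=\min_{u_x>a,\ r_x<b}d_x,\qquad
 N_\FF(a)=\min\Bigl\{u_{n+1},\ \min_{u_x>a}\max\{r_x,a+d_x\}\Bigr\}.
\]
This gives (i). For (ii), note that $\rho_\FF((a,b'))$ is non-increasing in
$b'$, and constant for $b'$ near $b$.

For (iii), store the $r_x$ in an array and the $d_x$ in a range-minimum tree.
For $\FF_t$ they are found with two pointers. Inserting or deleting a block
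changes a single index $x$. The first formula is a range minimum. In the second
we may replace $d_x$ by $d'_x:=\min\{d_y:a<u_y\le u_x\}$, because $r_x$ is
non-decreasing. As $d'_x$ is non-increasing, the inner minimum is attained at
the first $x$ with $r_x\ge a+d'_x$ or at its predecessor, or at the last index
if there is no such $x$. One walk up and down the tree finds this index. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:beats}]
Use a balanced binary tree over the indices. Each node stores four numbers for
its range: the largest value $\kappa_1$ of $K$; the second largest distinct
value $\kappa_2$, if there is one; the maximum of $M_i$ over the indices with
$K_i=\kappa_1$; and the maximum of $K_i+M_i$ over the other indices. These are
computed from the children in constant time, and the root answers a report.

Adding a constant to $M$ on the whole range of a node takes constant time. So
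does capping the whole range at $x$, provided that $\kappa_2$ is absent or
$\kappa_2<x$, because then only $\kappa_1$ can change. Such updates are passed
to the children lazily. If $x\le\kappa_2$, we recurse into both children.

Apart from these recursions, an operation visits $O(\log m)$ nodes. Take as
potential the sum, over all nodes, of the number of distinct values of $K$ in
the node's range. It is initially $O(m\log m)$. An operation raises this number
only at the $O(\log m)$ nodes that it covers partly, and by at most one at each.
A recursion at a node merges that node's two largest values, and so lowers the
potential by at least one. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:bits}]
Put $\Sigma_\beta:=\sum_c\lfloor\phi_c/2^\beta\rfloor$. If $\Sigma_\beta\ge0$,
then $\Sigma_0\ge2^\beta\Sigma_\beta\ge0$. Conversely, suppose $\Sigma_0\ge0$
and take the largest $\beta\le\Lambda$ with $\Sigma_\beta\ge0$. If
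$\beta=\Lambda$, every term is $0$ or $-1$, so $\Sigma_\beta=0$. Otherwise
$\Sigma_\beta\le2\Sigma_{\beta+1}+r<r$. \qed
\end{proof}

\paragraph{Note on Lemma~\ref{lem:pieces}.} The wording of the lemma suggests a
single splitting common to all counts $i$. What is proved is narrower: for each
$i$ there is a splitting into $O(n^2)$ intervals, and all of these splittings
are computed within the stated time. Theorem~\ref{thm:converse}, the only place
where the lemma is applied, uses exactly this form.

\end{document}
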